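\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bO}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\alg}{\texttt{FedAST}}

\title{FedAST in Two Inequalities: A Short Convergence Proof}
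\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning (FL) trains models on data that stays with the clients. The \alg{} algorithm of Askin, Sharma, Joe-Wong and Joshi trains several models at once, using local SGD steps and buffered asynchronous aggregation. Its convergence proof for smooth non-convex objectives treats client drift and staleness by separate, nested estimates. We give a short, self-contained proof of the same theorem, for the same learning rates and every number of rounds. The proof tracks two numbers: the size $W$ of the gradient at the clients' local iterates, and the scaled distance $D$ from those iterates to a virtual sequence. They satisfy $W\le 2D+\beta$ and $D\le\frac{5}{12}W+\kappa$, where $\beta^2+\kappa^2$ has the order of the claimed bound. No separate analysis of client drift is needed.
\end{abstract}

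\section{INTRODUCTION}

In Federated Learning (FL), a server improves a model by combining updates that clients compute on their own data \citep{fedavg}. When several models share one pool of clients, waiting for the slowest update is costly. \citet{fedast} proposed \alg{} to avoid this wait. For each model, it keeps $R$ training requests active, sends each request to a uniformly random client, and aggregates whenever $b$ updates have arrived. Their main theorem bounds the average squared gradient norm without assuming bounded gradients or uniformly distributed arrivals. Its proof uses six lemmas and several pages of estimates, which prompts the question:
\begin{center}
\emph{How little is needed to prove that \alg{} converges?}
\end{center}

\paragraph{Client Drift and Staleness.}
Convergence is usually proved for a virtual model that receives every update without delay. Clients evaluate their gradients away from this model for two reasons: they start from a server model that lacks the pending updates, and they then take local steps. The original proof expresses both errors through gradients at the \emph{server's} iterates. This requires solving a recursion for the drift, and then inserting the solution into the descent estimate, the second-moment estimate and the staleness estimate.

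\paragraph{Measuring Gradients at the Local Iterates.}
We bound a stronger quantity, the root-mean-square gradient $W$ at the \emph{local} iterates. Up to noise and heterogeneity, both errors are already sums of these gradients. Thus, drift costs $W/6$ by the triangle inequality, and staleness costs $W/4$ by the Cauchy--Schwarz inequality. The descent estimate tolerates any total below $W/2$. Each server iterate is the first local iterate of some request, so a bound on $W$ controls the server's iterates too.

\paragraph{Our Contributions.}
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the setting. Our contributions are as follows:
\begin{itemize}
\item We prove Theorem~1 of \citet{fedast}, restated in Section~\ref{sec:conv}, from two linear inequalities in two unknowns. The complete proof is in Appendix~\ref{app}. It uses only the quadratic upper bound for smooth functions, orthogonality of martingale differences, and elementary norm inequalities.
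\item The proof accounts for the extra requests sent at initialization, which the original calculation omits. It also needs no separate upper bound on the server learning rate.
\end{itemize}

\paragraph{Related Work.}
The only earlier proof of this theorem that we know is that of \citet{fedast}, and we keep their virtual sequence. Such sequences come from the perturbed iterate analysis of \citet{mania}. \citet{koloskova} and \citet{mishchenko} applied them to asynchronous SGD without local steps or a buffer. The count that yields the geometric mean of concurrency and maximum delay is due to \citet{koloskova}. Splitting the displacement into a gradient part and a noise part follows \citet{ef}.

Treating delays and local steps as one displacement also has precedents. \citet{stich} does so for strongly convex objectives with bounded gradients. \citet{birch} do so for non-convex objectives, using a distance in a computation tree. In both works, all workers share one objective. The framework of \citet{even} includes buffered methods, but its convergence results for heterogeneous data assume that the workers who finish are sampled independently. Similarly, the analyses of FedBuff by \citet{fedbuff} and \citet{toghani} assume uniform arrivals. These results therefore do not contain the theorem proved here. Finally, closing two norm inequalities whose gains multiply to less than one is the small-gain argument of control theory \citep{zames}. What we add is the choice of quantities for which these tools prove the \alg{} bound directly.

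\section{PROBLEM FORMULATION}\label{sec:problem}

\paragraph{Notations.}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\widetilde\nabla$ for a stochastic gradient. The notation $\mathcal O(\cdot)$ hides absolute constants only.

There are $N$ clients and several tasks, each with its own model and parameters. We consider \alg{} with static allocation, the subject of the main theorem of \citet{fedast}. Tasks then interact only by delaying each other's requests. Hence, we fix an arbitrary task and omit its index. Its objective is
\[
f(\x)=\frac1N\sum_{i=1}^N f_i(\x),\qquad \x\in\mathbb R^d,
\]
where $f_i$ is the loss of client $i$. Training starts from a fixed point $\x^{(0)}$ with $\delta=f(\x^{(0)})-\inf f<\infty$.

\section{ALGORITHM DESCRIPTION}\label{sec:alg}

\paragraph{Requests and Local Training.}
Round $t$ is the period in which the server holds the model $\x^{(t)}$. We number the requests $j=1,2,\dots$ in the order they are sent. Request $j$ is sent in round $t(j)$ to client $i_j$, who takes $\tau$ local steps with learning rate $\eta_c$ and returns $\Delta_j$:
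\[
\w_{j,0}=\x^{(t(j))},\qquad
\g_{j,k}=\widetilde\nabla f_{i_j}(\w_{j,k}),\qquad
\w_{j,k+1}=\w_{j,k}-\eta_c\g_{j,k},\qquad
\Delta_j=\frac1\tau\sum_{k=0}^{\tau-1}\g_{j,k}.
\]
These formulas also define $\Delta_j$ for requests that are still pending when training stops.

\paragraph{Buffered Aggregation.}
The server starts by sending $R$ requests. It puts each arriving update in a buffer, aggregates and empties the buffer if it holds $b$ updates, and then sends one new request. Let $A_t$ be the set of requests sent in round $t$, and $B_t$ the set of $b$ requests answered in round $t$. With server learning rate $\eta_s$, the update for $0\le t<T$ is
\[
\x^{(t+1)}=\x^{(t)}-\alpha\sum_{j\in B_t}\Delta_j,
\qquad\text{where }\alpha=\frac{\eta_s\eta_c\tau}{b}.
\]
Note that $|A_0|=b+R-1$, while $|A_t|=b$ for $1\le t<T$.\footnote{This is the order of operations in Algorithm~2 of \citet{fedast}. If the new request is sent before aggregation, our proof holds with $R-1$ replaced by $R$.}

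\paragraph{Sources of Randomness.}
The \emph{schedule} $\cS$ consists of the clients $i_j$ and the sets $B_t$. Each $i_j$ is uniform on $[N]$ and independent of the part of the schedule that precedes its selection. The arrival order may depend arbitrarily on the clients selected so far and on the other tasks. Each $\g_{j,k}$ is computed with a fresh mini-batch seed, and the seeds are independent of each other and of the schedule. This is the model of \citet{fedast}, in which delays come from client selection, availability and speed. They use the independence of seeds and schedule implicitly in their Lemma~6, and the theorem is false without it (Remark~\ref{rem:indep}).

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

We use the four assumptions of \citet{fedast}. The first three hold for all $i\in[N]$ and $\x,\y\in\mathbb R^d$.

\begin{assump}[Smoothness]\label{a:smooth}
$\|\nabla f_i(\x)-\nabla f_i(\y)\|\le L\|\x-\y\|$.
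\end{assump}
\begin{assump}[Bounded Variance]\label{a:var}
$\E\,\widetilde\nabla f_i(\x)=\nabla f_i(\x)$ and $\E\|\widetilde\nabla f_i(\x)-\nabla f_i(\x)\|^2\le\sigma_l^2$.
\end{assump}
\begin{assump}[Bounded Heterogeneity]\label{a:het}
$\|\nabla f_i(\x)-\nabla f(\x)\|\le\sigma_g$.
\end{assump}
\begin{assump}[Bounded Staleness]\label{a:stale}
At most $\gamma$ aggregations take place between the sending of a request and the arrival of its update.
\end{assump}

\begin{theorem}[Convergence of \alg; \citealp{fedast}]\label{thm}
Let Assumptions~\ref{a:smooth}--\ref{a:stale} hold, and let
\[
\eta_s\le\sqrt{\tau b},\qquad
\eta_c\le\min\left\{\frac1{6L\tau\sqrt{\tau b}},\ \frac1{4L\tau\sqrt{\tau R\gamma}}\right\}.
\]
Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x^{(t)})\|^2
\le{}&\bO{\frac{\delta}{T\eta_c\eta_s\tau}}
+\bO{\Big(\frac{L\eta_c\eta_s}{b}+L^2\eta_c^2\tau\Big)(\sigma_l^2+\tau\sigma_g^2)}\\
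&+\bO{\frac{L^2\eta_s^2\eta_c^2\tau R}{b^2}(\sigma_l^2+\tau R\sigma_g^2)}.
\end{aligned}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app}.

\paragraph{Comparison with the Original Analysis.}
Table~\ref{tab} shows what replaces each part of the original proof. Two of its delicate points are also avoided. First, the original proofs of Lemmas~4 and~6 treat the noise in an update as orthogonal to the exact gradients along the same local trajectory, although later local iterates depend on earlier noise. We do not use this orthogonality. Second, the original calculation takes $|A_t|=b$ even for $t=0$. The larger first round matters when $bT<R$, and this is the only reason our proof has a second case.

\begin{table}[ht]
\centering\small
\caption{The proof in Appendix~E of \citet{fedast} and the present proof.}\label{tab}
\begin{tabular}{@{}p{0.49\textwidth}p{0.45\textwidth}@{}}
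\toprule
\textbf{Original step} & \textbf{Replacement}\\
\midrule
Recursion for client drift (Lemma 2) & The term $L\eta_c\tau W$ in a triangle inequality\\
Inner product and second moments (Lemmas 3--5) & One descent step for biased SGD\\
Gap to the virtual sequence (Lemma 6, via Lemma 2) & One noise bound and one Cauchy--Schwarz step\\
Positivity of a five-term rational expression & $2\cdot(\frac14+\frac16)<1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Role of the Learning Rates.}
The hypotheses on $\eta_s$ and $\eta_c$ enter only through three immediate consequences:
\begin{equation}\label{eq:rates}
L\eta_c\tau\le\frac16,\qquad L\alpha b\le\frac16,\qquad L\alpha\sqrt{Rb\gamma}\le\frac14.
\end{equation}
Therefore, \eqref{eq:main} holds whenever \eqref{eq:rates} does. These conditions restrict only $\eta_c$ and the product $\eta_s\eta_c$. The rate of \citet{fedast} follows from Theorem~\ref{thm} by substitution.

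\begin{cor}[Convergence rate; \citealp{fedast}]
If $T\ge\tau\max\{36b,16R\gamma\}$, $\eta_c=(\tau L\sqrt T)^{-1}$ and $\eta_s=\sqrt{\tau b}$, the right side of \eqref{eq:main} is
\[
\bO{\frac{L\delta+\sigma_l^2+\tau\sigma_g^2}{\sqrt{b\tau T}}
+\frac{\sigma_l^2+\tau\sigma_g^2}{\tau T}
+\frac{R(\sigma_l^2+\tau R\sigma_g^2)}{bT}}.
\]
\end{cor}

\begin{remark}[Delays must not depend on the mini-batches]\label{rem:indep}
Take $f_i(x)=x^2/2$ on $\mathbb R$, $x^{(0)}=0$, and gradient noise uniform on $\{\pm1\}$. Let $\tau=b=\eta_s=1$, $\gamma=R=2T$ and $\eta_c=1/(4R)$. The right side of \eqref{eq:main} is $\mathcal O(1/R)$. For large $N$, the first $R$ requests go to distinct clients with probability at least $1/2$. At least $T$ of them have the same noise. If these could be made to arrive first, then $|x^{(t)}|=t/(4R)$ for $t\le T$. The left side would be at least $\frac1{2T}\sum_{t<T}t^2/(4R)^2$, which tends to $1/384$ as $R\to\infty$.
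\end{remark}

\section{CONCLUSION}

We proved the main convergence theorem for \alg{} by bounding the gradients at the points where clients evaluate them. With this choice, drift and staleness are two terms of one triangle inequality, and the theorem follows from two linear inequalities. We did not optimize the absolute constants, and we did not treat the dynamic allocation variant, which \citet{fedast} analyze under an additional assumption.

\appendix

\section{PROOFS OF THE CONVERGENCE ANALYSIS}\label{app}

After fixing notation, we state three lemmas, deduce Theorem~\ref{thm}, and prove the lemmas.

\subsection{Notations and Definitions}

The indices $k,v$ range over $0,\dots,\tau-1$. The indices $j,\ell$ range over the $n=bT+R-1$ requests sent in rounds $0,\dots,T-1$. Since $\nabla f$ is $L$-Lipschitz, we have \citep[Lemma~1.2.3]{nesterov}
\begin{equation}\label{eq:smooth}
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+\tfrac L2\|\y-\x\|^2 .
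\end{equation}

\paragraph{Virtual sequence.}
Let $\z^{(0)}=\x^{(0)}$ and $\z^{(t+1)}=\z^{(t)}-\alpha\sum_{j\in A_t}\Delta_j$. Let $C_t$ be the set of requests sent before round $t$ that are not included in $\x^{(t)}$. Then $\x^{(t)}-\z^{(t)}=\alpha\sum_{\ell\in C_t}\Delta_\ell$, where $C_0=\emptyset$ and $|C_t|=R-1$ for $1\le t\le T$. Assumption~\ref{a:stale} gives
\begin{equation}\label{eq:window}
\ell\in C_t\quad\Longrightarrow\quad t(\ell)<t\le t(\ell)+\gamma .
\end{equation}
If $T>\gamma$, this implies $R-1=|C_T|\le b\gamma$. Otherwise, $bT\le b\gamma$. Thus $\min\{R-1,bT\}\le\sqrt{R\cdot b\gamma}$, and by \eqref{eq:rates},
\begin{equation}\label{eq:min}
L\alpha\min\{R-1,\,bT\}\le\tfrac14 .
\end{equation}

\paragraph{Noise.}
Let $\beps_{j,k}=\g_{j,k}-\nabla f_{i_j}(\w_{j,k})$, and order the pairs $(j,k)$ lexicographically. The schedule and the earlier seeds determine $\w_{j,k}$. Given these, $\beps_{j,k}$ has mean zero and second moment at most $\sigma_l^2$. So the $\beps_{j,k}$ are martingale differences, even conditionally on $\cS$. Induction in the same order, with Assumptions~\ref{a:smooth} and~\ref{a:var}, shows that all iterates and gradients have finite second moments.

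\paragraph{Two unknowns and two constants.}
For a random vector $\bu$, and for a family $(\bu_j)$ indexed by requests, define
\[
\|\bu\|_{\cS}=\E\big[\|\bu\|^2\,\big|\,\cS\big]^{1/2},\qquad
\tn{\bu_j}=\Big(\frac1n\sum_{j=1}^n\E\|\bu_j\|^2\Big)^{1/2}.
\]
Inside $\tn{\cdot}$, the running index is always $j$. Both are $L^2$ norms, so they obey the triangle inequality. Our unknowns are the finite numbers
\[
W=\max_k\,\tn{\nabla f(\w_{j,k})},\qquad
D=L\max_k\,\tn{\w_{j,k}-\z^{(t(j))}} .
\]
With $\sigma^2=\sigma_g^2+\sigma_l^2/\tau$, our constants are
\[
\beta=\Big(\frac{2\delta}{\alpha bT}+2L\alpha\sigma^2\Big)^{1/2},\qquad
\kappa=\frac{L\alpha}{\tau}\big(R\tau\sigma_g+\sqrt{R\tau}\,\sigma_l\big)+L\eta_c\big(\tau\sigma_g+\sqrt\tau\,\sigma_l\big).
\]

\subsection{Intermediate Lemmas}

The lemmas hold under Assumptions~\ref{a:smooth}--\ref{a:stale} and \eqref{eq:rates}.

\begin{lemma}[Noise]\label{lem:noise}
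Let $C$ be a set of at most $R$ requests, determined by the schedule. For all $j,k$ and either sign,
\[
\pm\alpha\sum_{\ell\in C}\Delta_\ell-\eta_c\sum_{v<k}\g_{j,v}
=\pm\frac\alpha\tau\sum_{v<\tau}\sum_{\ell\in C}\nabla f(\w_{\ell,v})-\eta_c\sum_{v<k}\nabla f(\w_{j,v})+\br,
\qquad L\|\br\|_{\cS}\le\kappa .
\]
\end{lemma}

\begin{lemma}[Displacement]\label{lem:disp}
$D\le\frac5{12}W+\kappa$.
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
If $bT\ge R$, then $W\le2D+\beta$.
\end{lemma}

\subsection{Proof of the Main Statement}

\begin{proof}[Proof of Theorem~\ref{thm}]
We show that
\begin{equation}\label{eq:explicit}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x^{(t)})\|^2\le72\,(\beta+2\kappa)^2 .
\end{equation}
This gives \eqref{eq:main}, because substituting $\alpha=\eta_s\eta_c\tau/b$ yields
\begin{align*}
\beta^2&=\frac{2\delta}{T\eta_c\eta_s\tau}+\frac{2L\eta_c\eta_s}{b}(\sigma_l^2+\tau\sigma_g^2),\\
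\kappa^2&\le\frac{4L^2\eta_s^2\eta_c^2\tau R}{b^2}(\sigma_l^2+\tau R\sigma_g^2)+4L^2\eta_c^2\tau(\sigma_l^2+\tau\sigma_g^2).
\end{align*}

\emph{Case $bT\ge R$.} Lemmas~\ref{lem:disp} and~\ref{lem:descent} give $W\le\frac56W+2\kappa+\beta$, so $W\le6(\beta+2\kappa)$. Each $\x^{(t)}$ equals $\w_{j,0}$ for at least $b$ requests $j$. Hence, the left side of \eqref{eq:explicit} is at most $\frac n{bT}W^2\le2W^2$.

\emph{Case $bT<R$.} The run is so short that we can compare with $\x^{(0)}$. By \eqref{eq:min}, $L\alpha bT\le\frac14$. Minimizing \eqref{eq:smooth} over $\y$ then gives $\|\nabla f(\x^{(0)})\|^2\le2L\delta\le\beta^2$. Fix the schedule and let $M=\max_{j,k}\|\nabla f(\w_{j,k})\|_{\cS}$. Lemma~\ref{lem:noise} applies to $\w_{j,k}-\x^{(0)}$, with the minus sign and the set $C=\bigcup_{s<t(j)}B_s$ of at most $bT$ requests. Therefore,
\[
M\le\beta+L\max_{j,k}\|\w_{j,k}-\x^{(0)}\|_{\cS}
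\le\beta+(L\alpha bT+L\eta_c\tau)M+\kappa
\le\beta+\tfrac5{12}M+\kappa .
\]
So $M\le2(\beta+\kappa)$ for every schedule, and \eqref{eq:explicit} follows.
\end{proof}

\subsection{Proofs of Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By Assumption~\ref{a:het}, each difference $\g_{\ell,v}-\nabla f(\w_{\ell,v})$ equals $\beps_{\ell,v}$ plus a vector of length at most $\sigma_g$. Given $\cS$, the set $C$ is fixed and the $\beps_{\ell,v}$ are orthogonal. A sum of at most $m$ distinct differences thus has $\|\cdot\|_{\cS}$-norm at most $m\sigma_g+\sqrt m\,\sigma_l$. Apply this with $m=R\tau$ to the first sum and with $m=\tau$ to the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Each $C_t$ has at most $R$ elements. By \eqref{eq:window}, a given $\ell$ lies in $C_{t(j)}$ for at most $b\gamma$ requests $j$. For any vectors $\bu_1,\dots,\bu_n$ and every schedule, the Cauchy--Schwarz inequality therefore gives
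\begin{equation}\label{eq:count}
\sum_j\Big\|\sum_{\ell\in C_{t(j)}}\bu_\ell\Big\|^2
\le R\sum_j\sum_{\ell\in C_{t(j)}}\|\bu_\ell\|^2
\le Rb\gamma\sum_\ell\|\bu_\ell\|^2 .
\end{equation}
Now apply Lemma~\ref{lem:noise} to
\[
\w_{j,k}-\z^{(t(j))}=\alpha\sum_{\ell\in C_{t(j)}}\Delta_\ell-\eta_c\sum_{v<k}\g_{j,v}.
\]
Use the triangle inequality for $\tn{\cdot}$, and \eqref{eq:count} with $\bu_\ell=\nabla f(\w_{\ell,v})$ for each $v$. By \eqref{eq:rates},
\[
D\le L\alpha\sqrt{Rb\gamma}\,W+L\eta_c\tau\,W+\kappa\le\big(\tfrac14+\tfrac16\big)W+\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Fix $t$, and put $h=\alpha|A_t|$. By \eqref{eq:rates} and \eqref{eq:min}, $Lh\le L\alpha b+L\alpha(R-1)\le\frac12$. Let $\bu=\nabla f(\z^{(t)})$ and $\bzeta_j=\nabla f_{i_j}(\z^{(t)})-\bu$. Then $\z^{(t+1)}=\z^{(t)}-h(\bu+\be+\bxi)$, where
\[
\be=\frac1{\tau|A_t|}\sum_{j\in A_t}\sum_k\big(\nabla f_{i_j}(\w_{j,k})-\nabla f_{i_j}(\z^{(t)})\big),\qquad
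\bxi=\frac1{|A_t|}\sum_{j\in A_t}\Big(\bzeta_j+\frac1\tau\sum_k\beps_{j,k}\Big).
\]
The point $\z^{(t)}$ is determined by the schedule before round $t$ and the seeds of the requests sent before round $t$. The clients of $A_t$ are thus independent and uniform given $\z^{(t)}$, so $\bu$ and the $\bzeta_j$, $j\in A_t$, are pairwise orthogonal in $L^2$. The $\beps_{j,k}$, $j\in A_t$, are martingale differences given $\cS$, so they are orthogonal to these vectors and to each other. Hence, $\E\langle\bu,\bxi\rangle=0$ and $\E\|\bxi\|^2\le\sigma^2/|A_t|$.

Using \eqref{eq:smooth} with $\frac12\|\bu+\be+\bxi\|^2\le\|\bu+\be\|^2+\|\bxi\|^2$, and then $Lh\le\frac12$, we get
\begin{align*}
\E f(\z^{(t+1)})-\E f(\z^{(t)})
&\le-h\,\E\langle\bu,\bu+\be\rangle+Lh^2\,\E\|\bu+\be\|^2+Lh^2\,\E\|\bxi\|^2\\
&\le\frac{\alpha|A_t|}2\Big(\E\|\be\|^2-\E\|\bu\|^2+2L\alpha\sigma^2\Big).
\end{align*}
By Jensen's inequality and Assumption~\ref{a:smooth}, $|A_t|\,\|\be\|^2\le\frac{L^2}\tau\sum_k\sum_{j\in A_t}\|\w_{j,k}-\z^{(t)}\|^2$. Now sum over $t<T$ and divide by $\alpha n/2$. The left sides sum to at least $-\delta$, and $n\ge bT$, so
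\[
\tn{\nabla f(\z^{(t(j))})}^2\le D^2+\frac{2\delta}{\alpha n}+2L\alpha\sigma^2\le(D+\beta)^2 .
\]
Finally, $\nabla f$ is $L$-Lipschitz, so $W\le\tn{\nabla f(\z^{(t(j))})}+D\le2D+\beta$.
\end{proof}

\end{document}
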